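# CONDITIONAL U-STATISTICS OF GROWING DEGREE: THE SHARP THRESHOLD FOR UNIVERSAL CONSISTENCY IN HIDDEN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional U-statistic estimates the conditional mean of a function of $k$ responses given the $k$ covariates. We let $k$ grow with the sample size $n$ and take the responses to be the states of a hidden Markov model on a general state space. We construct one system of weights which is consistent, uniformly over all bounded kernels, whenever $k/n\to0$. It works for every model whose transition density is bounded above and below and whose noise satisfies a compactness and a nondegeneracy condition. No smoothness is assumed. No estimator has this property unless $k/n\to0$, and if any one of the assumptions is dropped, none has it for any $k\to\infty$. It follows that Bayes risk consistent discrimination of arbitrary features of a hidden path of length $k$ is possible if and only if $k=o(n)$.

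*Key words and phrases:* Conditional U-statistics, growing degree, universal consistency, Bayes risk, hidden Markov models, maximal correlation.

## 1. Introduction

This paper concerns the conditional U-statistics of Stute (1991) when their degree grows with the sample size. The question comes from discrimination. After $n$ labelled observations, for how long a new sequence can one answer an arbitrary question about the hidden path as well as someone who knows the model?

Let $\{Y_i\}$ be a stationary Markov chain in $\mathbb R^s$ with marginal law $\pi$. Given this chain, let $\{X_i\}$ be independent random vectors in $\mathbb R^d$, each $X_i$ being drawn from a fixed Markov kernel at $Y_i$. We observe $(X_i,Y_i)$, $1\le i\le n$. Let $(\boldsymbol X,\boldsymbol Y)$ be an independent copy of the first $k$ pairs. For a bounded Borel kernel $h$ we wish to estimate

$$m(\boldsymbol x)=E[h(\boldsymbol Y)\mid \boldsymbol X=\boldsymbol x]. \tag{1.1}$$

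A conditional U-statistic of degree $k$ has the form

$$m_n(\boldsymbol x)=\sum_\beta W_{\beta,n}(\boldsymbol x)\,h(Y_{\beta_1},\dots,Y_{\beta_k}), \tag{1.2}$$

where $\beta$ runs over the $k$-tuples of distinct indices from $\{1,\dots,n\}$. The weights may depend on $X_1,\dots,X_n$, but not on $h$ or on the $Y$'s.

Stute (1994) proved the universal consistency of window and nearest neighbor weights for independent pairs. Harel and Puri (2004) took up absolutely regular sequences, with discrimination in hidden Markov models as their goal. In these papers, and in later refinements such as Dony and Mason (2008), $k$ is fixed. For unconditional U-statistics of independent data, the variance bound of Hoeffding (1948) allows any $k=o(n)$. The conditional problem looks much harder, since $m$ is a function of $dk$ variables with no assumed smoothness.

*Remark 1.1.* Harel and Puri (2004) assume that the $Y$'s are independent given the $X$'s. This usually fails in a hidden Markov model, and the classical weights can then have the wrong limit even for $k=2$. For instance, if $Y_i$ is binary and $X_i$ is constant, window weights give the ordinary U-statistic, which tends to $\iint h\,d\pi\,d\pi$ rather than to $Eh(Y_1,Y_2)$.

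The closest results for hidden Markov models concern special kernels. For finitely many states, and without labels, De Castro, Gassiat and Le Corff (2017) estimate the posterior law of a single state uniformly in time, and Gassiat, Kaddouri and Naulet (2023) bound the excess proportion of wrongly clustered sites. On general state spaces, Chagneux, Gassiat, Gloaguen and Le Corff (2022) bound the error of approximate smoothing for additive kernels by a quantity linear in $k$. For an arbitrary kernel, the usual plug-in argument requires the model to be estimated with Hellinger error $o(k^{-1/2})$. Without smoothness no such rate is available.

We show that Hoeffding's range $k=o(n)$ is nevertheless the exact answer. The statistic glues together short stretches of the training path at random places, as in the block bootstrap of Künsch (1989), and corrects the mean after each gluing. The main point is that the error, measured against the Bayes mean square error, does not build up as the gluing is repeated. We also use the tensorization of maximal correlation (Witsenhausen (1975)) and the low-degree truncation of Linial, Mansour and Nisan (1993); see Chandrasekaran, Gaitonde, Moitra and Vasilyan (2026) for low-degree methods under dependence. The interpolation in Lemma 4.1 is a form of the approximate conservation of variance of Chen and Eldan (2022).

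Section 2 contains the assumptions, the results and the weights. Section 3 treats discrimination, and Section 4 contains the proofs.

## 2. Assumptions and main results

Let $\mu$ be the law of $X_1$. We make the following assumptions.

(i) The chain has a transition density $q$ with respect to $\pi$, and $c\le q\le 1/c$ for some $c\in(0,1/2]$.

(ii) The operator $H\mapsto E[H(Y_1)\mid X_1]$ from $L^2(\pi)$ to $L^2(\mu)$ is compact.

(iii) Its norm $\rho$ on centered functions, that is, the maximal correlation of $X_1$ and $Y_1$, is less than 1.

*Remark 2.1.* Condition (i) is the standard mixing condition of filtering theory (Cappé, Moulines and Rydén (2005)). It always holds for independent pairs. Condition (ii) is the one used by Breiman and Friedman (1985). Under (ii) the norm $\rho$ is attained, so (iii) says only that no nontrivial event concerning $Y_1$ is determined by $X_1$.

THEOREM 2.1. *The weights constructed below depend only on $n$, $k$, $\boldsymbol x$ and $X_1,\dots,X_n$. For every model satisfying* (i)–(iii),

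$$R_{n,k}:=\sup_{|h|\le1}E\{m_n(\boldsymbol X)-m(\boldsymbol X)\}^2\longrightarrow0\qquad\text{as } n/k\to\infty. \tag{2.1}$$

The next two theorems concern arbitrary estimators, which may depend on $h$ and on the sample in any way. Given degrees $k_n$, we call such estimators *universally consistent* on a class of models if the supremum in (2.1), with $k=k_n$, tends to zero for each model in the class.

THEOREM 2.2. *If $\limsup k_n/n>0$, no estimators are universally consistent on the class defined by* (i)–(iii).

THEOREM 2.3. *Let $k_n\to\infty$, however slowly. If any one of* (i), (ii), (iii) *is dropped, no estimators are universally consistent. This remains true if* (i) *is replaced by absolute regularity with a geometric rate.*

We now define the weights. They involve an integer $b$, chosen at the end. Put $N=b^{2b+1}$.

*Step 1: quantization.* Fix nested Borel partitions $\mathcal P_b$ of $\mathbb R^d$ into $b$ cells which together generate the Borel $\sigma$-field. In both the training and the test sequence, replace each $X_i$ independently by a symbol $Z_i$. With probability $1-1/b$ it is the number of the cell containing $X_i$, and otherwise it is uniform on $\{1,\dots,b\}$.

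A *stretch* is a run of consecutive training pairs $(Y_i,Z_i)$. Distinct stretches will be disjoint and separated by at least $(\log n)^2$ indices. Some positions will be declared *erased*, and $O$ denotes the vector of the $Z$'s at the other positions. The $Y$'s are never erased.

*Step 2: the tree statistic.* Given a length $\ell$ and an erased set, we define a random linear map $\hat T$ from functions $f(y_1,\dots,y_\ell)$ to functions of $o$.

If $\ell\le b$, take $2N$ new stretches $(Y^i,O^i)$ of length $\ell$. Let $Sf(o)$ be the mean of $f(Y^i)$ over those $i\le N$ with $O^i=o$, or $f(Y^1)$ if there are none. Put

$$\hat Tf=Sf+\frac1N\sum_{i=N+1}^{2N}\{f(Y^i)-Sf(O^i)\}. \tag{2.2}$$

If $\ell>b$, draw an integer $e$ uniformly from $[\ell/3,2\ell/3]$. Put $L=\{1,\dots,e\}$, $R=\{e+1,\dots,\ell\}$ and $w=\lfloor\sqrt\ell\rfloor$, and erase in addition the positions in $(e-w,e+w]$. Construct $\hat T_L$ and $\hat T_R$ on $L$ and $R$, using separate stretches and independent draws. Let $S=\hat T_L\otimes\hat T_R$.

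Next take $2N$ new stretches $\xi^i,\tilde\xi^i$ of length $\ell$. For a function $\varphi$ of $(y,o)$, put

$$\Delta_i\varphi=\tfrac12\{\varphi(\xi^i_L,\xi^i_R)+\varphi(\tilde\xi^i_L,\tilde\xi^i_R)-\varphi(\xi^i_L,\tilde\xi^i_R)-\varphi(\tilde\xi^i_L,\xi^i_R)\},$$

and define

$$\hat Tf=Sf+\frac1N\sum_{i=1}^N\Delta_i(f-Sf). \tag{2.3}$$

We call the collection of all draws and stretches used in this recursion a *tree*. It does not depend on the erased set.

*Step 3: assembly.* A tree of length $k$ would need more data than is available when $k$ is close to $n$, so we reuse a few shorter trees. Put $k'=\max(k,\lceil\sqrt n\rceil)$, regard $h$ as a function of $k'$ variables, and erase the positions after $k$.

Divide $\{1,\dots,k'\}$ into $K=\lceil n^{1/20}\rceil$ consecutive blocks whose lengths differ by at most one. Draw $e_i$ independently and uniformly from the middle third of the $i$th block, and erase $(e_i-w,e_i+w]$, where now $w=\lfloor\sqrt{k'}\rfloor$. Cutting after each $e_i$ gives pieces numbered $0,\dots,K$, of length at most $\ell^*=2\lceil k'/K\rceil$.

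Take $b$ separate trees of length $\ell^*$. The $t$th tree yields a map $\hat T_i^{(t)}$ for every piece $i$, once the piece is padded to length $\ell^*$ with erased positions. Also give each piece $2N$ stretches of its own, of its own length. Let $\hat E_if$ be the mean of $f(Y)$ over the first $N$ of them, and $\hat E'_iu$ the mean of $u(O)$ over the others. Put $\hat A_i^{(t)}=(1-\hat E'_i)\hat T_i^{(t)}$ and

$$\hat m=\sum_{\substack{V=\{i_1<\dots<i_v\}\subset\{0,\dots,K\}\\ 0\le v\le b}}\Big(\bigotimes_{t=1}^v\hat A^{(t)}_{i_t}\otimes\bigotimes_{i\notin V}\hat E_i\Big)h. \tag{2.4}$$

Finally, let $m_n(\boldsymbol x)$ be the value of $\hat m$ at the quantized $\boldsymbol x$, averaged over all the auxiliary randomization. It has the form (1.2), with signed weights that sum to one.

A tree has at most $2\ell^*$ nodes and depth $O(\log n)$. With the separations, it therefore occupies $O(N\ell^*\log^2n)=O(Nk')$ indices. Hence the whole construction needs at most $C_*bNk'$ indices, where $C_*$ is an absolute constant. We take for $b$ the largest integer with

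$$C_*b^{2b+2}k'\le n.$$

Then $b\to\infty$ as $n/k\to\infty$. For large $n/k$ we have $9\le b\le\log n$, and all erased windows lie inside their intervals. For the remaining $(n,k)$, put $m_n=h(Y_1,\dots,Y_k)$.

## 3. Application to discrimination in hidden Markov models

Let $h$ take values in $\{1,\dots,M\}$. Let $m^j$ and $m_n^j$ be (1.1) and (1.2) for the kernel $1_{[h=j]}$, and put $g_n=\arg\max_jm_n^j$. The error probability of this rule and the Bayes risk are

$$L_n=P(g_n(\boldsymbol X)\ne h(\boldsymbol Y)),\qquad L^*=1-E\max_jm^j(\boldsymbol X).$$

THEOREM 3.1. *Under* (i)–(iii), *if $k_n/n\to0$, then $L_n-L^*\to0$ uniformly over $M$ and over all kernels $h$ of degree $k_n$. If $\limsup k_n/n>0$, no sequence of rules has this property for all models satisfying* (i)–(iii), *even with $M=2$.*

PROOF. We have

$$L_n-L^*\le2E\max_j|m_n^j-m^j|(\boldsymbol X)\le2\Big\{E\sum_j(m_n^j-m^j)^2(\boldsymbol X)\Big\}^{1/2}.$$

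Let $\omega_1,\dots,\omega_M$ be independent random signs. By linearity, the expression in braces is the average over $\omega$ of the mean square error for the kernel $\omega_{h(\cdot)}$. Hence $L_n-L^*\le2R_{n,k_n}^{1/2}$, and Theorem 2.1 applies. The converse is proved together with Theorem 2.2 in Section 4. □

Consider first a chain with finitely many states and positive transition probabilities. Conditions (i) and (ii) hold for arbitrary emission laws. Condition (iii) holds unless the states split into two nonempty groups with mutually singular emissions.

Consider next the additive model discussed by Harel and Puri (2004),

$$X_i=\Psi(Y_i)+\epsilon_i. \tag{3.1}$$

Suppose that the chain satisfies (i), that $\Psi$ is bounded and measurable, and that the $\epsilon_i$ are independent of each other and of the chain, with a common positive density $p$. None of $q,\Psi,p$ need be known or continuous.

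To check (ii), put $p_y=p(\cdot-\Psi(y))$ and fix $\gamma>0$. Translation is continuous in $L^1$, so there is a finite partition of the state space such that $\|p_y-\bar p_y\|_1\le\gamma$, where $\bar p_y$ is the $\pi$-average over the cell of $y$. If $H$ is centered on each cell, the Cauchy–Schwarz inequality gives

$$|EH(Y_1)u(X_1)|=\Big|\iint H(y)u(x)(p_y-\bar p_y)(x)\,dx\,\pi(dy)\Big|\le(2\gamma)^{1/2}\|H\|\,\|u\|.$$

So the operator in (ii) is a norm limit of operators of finite rank. Condition (iii) follows from Remark 2.1, since the law of $(X_1,Y_1)$ is equivalent to $\mu\otimes\pi$. Thus Theorem 3.1 applies to (3.1).

*Remark 3.1.* Gaussian autoregressions do not satisfy (i) and are not covered. We make no claim about computational efficiency or about the best rate in (2.1).

## 4. Proofs of the theorems

Until the proof of Theorem 2.2 we assume (i)–(iii). Constants $C$, and those implied by $O(\cdot)$, depend only on $c$ and $\rho$. Put $\theta=1-c$.

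By a *model* $P$ on an integer interval $I$ we mean a law of the following kind. The vector $Y_I$ has density $\prod_eq_e(y_e,y_{e+1})$ with respect to $\pi^I$, where each $q_e$ is $q$ or $1$. Each observation $O_j$ is $X_j$, $Z_j$ or a constant. The restriction of a model to a subinterval is again a model.

We write $Pf$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the mean, norm and inner product under $P$. For square integrable $f=f(Y_I)$, put

$$Tf=E[f\mid O],\qquad \mathcal E(f)=\|f-Tf\|^2.$$

By (i), the $(w-1)$-step kernel is $(1-\theta^{w-1})\pi$ plus $\theta^{w-1}$ times a probability kernel. So the $w$-step density satisfies

$$|q^{(w)}-1|\le C\theta^w. \tag{4.1}$$

For an interval $J\subset I$ and a $\sigma$-field $\mathcal H$ generated by some of the variables $Y_j,O_j$ with $j\notin J$, put

$$\Gamma(J,\mathcal H)=\|E[f\mid\mathcal H,Y_J]-E[f\mid\mathcal H]\|^2.$$

LEMMA 4.1. *In every model, whatever its length, the following hold, with $\Lambda$ depending only on $c$ and $\rho$.*

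(a) *For disjoint intervals $J_1,J_2,\dots$, $\ \sum_i\|E[f\mid O,Y_{J_i}]-Tf\|^2\le C\mathcal E(f)$.*

(b) $\operatorname{Var}f\le\Lambda\,\mathcal E(f)$.

(c) $\Gamma(J,\mathcal H)\le C\|E[f\mid\mathcal H,O_J,Y_J]-E[f\mid\mathcal H,O_J]\|^2$.

PROOF. (a) Let $\kappa_j$ be the conditional law of $Y_j$ given $O_j$ alone. Given $O$, the law of $Y_I$ is proportional to $\prod q_e\prod\kappa_j(dy_j)$. This is a Markov chain, and by (i) each of its transition kernels dominates $c^2$ times a probability measure.

A step of this chain can therefore be made by tossing an independent coin which, with probability $c^2$, discards the current state. By the Cauchy–Schwarz inequality, consecutive states have maximal correlation at most $(1-c^2)^{1/2}$. By the Markov property, states at distance $t$ have maximal correlation at most $(1-c^2)^{t/2}$.

Put $\varphi_i=E[f\mid O,Y_{J_i}]-Tf$. These variables are centered given $O$, so $\|\sum\varphi_i\|^2\le C\sum\|\varphi_i\|^2$. Since $\sum\|\varphi_i\|^2=\langle f-Tf,\sum\varphi_i\rangle$, (a) follows.

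We next show that (b) for the restriction to $J$ implies (c) for $J$. Given $\mathcal H$, the law of $(Y_J,O_J)$ has a density in $[c^4,c^{-4}]$ with respect to its unconditional law. Both $\operatorname{Var}$ and $\mathcal E$ are infima of mean squares. So for $H=E[f\mid\mathcal H,Y_J]$ we get

$$E\operatorname{Var}(H\mid\mathcal H)\le c^{-8}\Lambda\,E\operatorname{Var}(H\mid\mathcal H,O_J).$$

This is (c), because $H=E[f\mid\mathcal H,O_J,Y_J]$.

For a single site, (b) holds with the constant $(1-\rho^2)^{-1}$. Hence (c) holds for single sites, and (a) gives

$$\sum_j\Gamma(\{j\},\sigma(O_i,i\ne j))\le C\mathcal E(f). \tag{4.2}$$

To prove (b), keep each observation independently with probability $p$ and erase it otherwise. Let $\phi(p)$ be the average of $\mathcal E(f)$ over the resulting models. Then $-\phi'(p)$ is the sum over $j$ of the average decrease in $\mathcal E(f)$ caused by keeping $O_j$. This decrease is at most the $j$th term of (4.2) for the thinned model. Thus $-\phi'\le C\phi$, and

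$$\operatorname{Var}f=\phi(0)\le e^C\phi(1)=e^C\mathcal E(f).$$

This proves (b), and with it (c) for all $J$. □

LEMMA 4.2. *There are numbers $\delta_b\to0$, independent of the length of $I$, such that*

$$\|E[f\mid X_I]-E[f\mid Z_I]\|^2\le C\delta_b\operatorname{Var}f.$$

PROOF. Consider one site at which $Y$ has a law $\lambda=a\pi$ with $c^4\le a\le c^{-4}$. Let $\delta_b\le1$ be the supremum of

$$E_\lambda(E_\lambda[H\mid X]-E_\lambda[H\mid Z])^2$$

over such $\lambda$ and over $H=H(Y)$ with $E_\lambda H=0$ and $E_\lambda H^2\le1$.

Repeat the interpolation above, now using $X_j$ with probability $p$ and $Z_j$ otherwise. Conditioning on the other observations shows that the decrease at $j$ is at most $\delta_b$ times the $j$th term of (4.2). Thus $\phi(0)-\phi(1)\le(e^{C\delta_b}-1)\phi(1)$, which gives the stated bound.

It remains to show that $\delta_b\to0$. Let $Q$ be the operator in (ii). Then $E_\lambda[H\mid X]=Q(aH)/Qa$. By (ii), numerator and denominator range over relatively compact subsets of $L^2(\mu)$, and $c^4\le Qa\le c^{-4}$. The quotients therefore lie in a compact set $\mathcal U\subset L^2(\mu)$. Since conditional expectation is a best approximation,

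$$\delta_b\le c^{-4}\sup_{u\in\mathcal U}E\{u(X)-E[u(X)\mid Z]\}^2.$$

The maps $u\mapsto u(X)-E[u(X)\mid Z]$ are contractions. They tend to zero on functions which are constant on the cells of a fixed $\mathcal P_{b_0}$, and these functions are dense. So they tend to zero uniformly on $\mathcal U$. □

We now study a single cut. Fix a model $P$ on $I$, an integer $w\ge1$, and $e$ such that $J=(e-w,e+w]\subset I$. Let $L$ and $R$ be the parts of $I$ up to $e$ and after $e$. Let $P^e=P_L\otimes P_R$, with expectation $E^e$, norm $\|\cdot\|_e$ and inner product $\langle\cdot,\cdot\rangle_e$.

Since $dP/dP^e=q_e$, the two norms are equivalent. By (4.1), if $\varphi,\varphi'$ depend only on sites outside $J$, then

$$|\langle\varphi,\varphi'\rangle-\langle\varphi,\varphi'\rangle_e|\le C\theta^w\|\varphi\|_e\|\varphi'\|_e. \tag{4.3}$$

Let $O^e$ consist of the observations outside $J$. Write $f=u_0+u_1+u_2+u_3$, where

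$$u_0=E^e[f\mid O^e],\quad u_1=E^e[f\mid O^e,Y_L]-u_0,\quad u_2=E^e[f\mid O^e,Y_R]-u_0.$$

The four terms are orthogonal under $P^e$. Put $D_i=\|u_i\|_e^2$. Let $T_L,T_R$ be the operators $T$ of the two halves with $J$ erased, and put $G_L=T_L^*T_L$, $G_R=T_R^*T_R$. Then $D_0,D_1,D_2,D_3$ are the quadratic forms at $f$ of

$$G_L\otimes G_R,\quad(1-G_L)\otimes G_R,\quad G_L\otimes(1-G_R),\quad(1-G_L)\otimes(1-G_R). \tag{4.4}$$

A cut may change $\|f\|$ by a constant factor. The next lemma shows that, for most $e$, this loss falls on $u_3$ alone.

LEMMA 4.3. *Let $Pf=0$ and $\|f\|=1$. There are numbers $s_e\in[0,2]$ with $\sum_es_e^2\le Cw$ such that, with $\varepsilon_e=s_e+\theta^w$,*

$$\|u_0-Tf\|\le Cs_e,\qquad |P^ef|+\big|D_0-\|Tf\|^2\big|\le C\varepsilon_e, \tag{4.5}$$

$$D_1+D_2+cD_3\le\mathcal E(f)+C\varepsilon_e. \tag{4.6}$$

PROOF. Put

$$\mathcal H_0=\sigma(O^e),\quad\mathcal H_1=\sigma(O^e,Y_{L\setminus J}),\quad\mathcal H_2=\sigma(O^e,Y_{R\setminus J}),\quad s_e^2=\sum_{i=0}^2\Gamma(J,\mathcal H_i).$$

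As $e$ varies, the windows $J$ fall into $2w$ families of disjoint intervals. By Lemma 4.1(c) and (a), the terms with $i=0$ have sum at most $C$ over each family. By Lemma 4.1(c),

$$\Gamma(J,\mathcal H_1)\le C\|F_{e+w}-F_{e-w}\|^2,\qquad F_j=E[f\mid O,\,Y_i\ (i\le j)].$$

As $F_j$ is a martingale, these terms also have sum at most $C$ over each family. The case $i=2$ is symmetric. Hence $\sum s_e^2\le Cw$.

The density $q_e$ is a function of $Y_J$, so $E^e[f\mid\mathcal H_i,Y_J]=E[f\mid\mathcal H_i,Y_J]$. For any $\sigma$-field $\mathcal H'$ between $\mathcal H_i$ and $\mathcal H_i\vee\sigma(Y_J)$ we therefore have

$$E^e[f\mid\mathcal H']-E[f\mid\mathcal H_i]=E^e\big[E[f\mid\mathcal H_i,Y_J]-E[f\mid\mathcal H_i]\,\big|\,\mathcal H'\big].$$

The right side has norm at most $Cs_e$. Put $v_0=E[f\mid\mathcal H_0]$, and $v_i=E[f\mid\mathcal H_i]-v_0$ for $i=1,2$. We obtain

$$\|u_i-v_i\|\le Cs_e,\qquad i=0,1,2. \tag{4.7}$$

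Also $\|Tf-v_0\|\le s_e$, because $E[f\mid O,Y_J]=E[f\mid\mathcal H_0,Y_J]$. This gives the first part of (4.5). The second follows from (4.3), $P^ef=P^eu_0$ and $P(Tf)=0$.

The $v_i$ depend only on sites outside $J$. So (4.3) and (4.7) give

$$\|v_i\|^2=D_i+O(\varepsilon_e),\qquad\langle v_1,v_2\rangle=\langle u_1,u_2\rangle_e+O(\varepsilon_e)=O(\varepsilon_e).$$

Moreover $\langle f-v_0,v_i\rangle=\|v_i\|^2$ for $i=1,2$, and $\|f-v_0\|^2\le\mathcal E(f)+s_e^2$. Therefore

$$cD_3\le\|u_3\|^2=\|f-v_0-v_1-v_2\|^2+O(\varepsilon_e)\le\mathcal E(f)-D_1-D_2+O(\varepsilon_e).\qquad\square$$

Let $\mathbb E$ denote expectation over the stretches and the random draws.

LEMMA 4.4. *Suppose that the stretches are independent and that $b\ge C$. Then, for every length and every erased set, the tree statistic satisfies $\hat T1=1$, $\mathbb E\|\hat Tf\|^2\le\|f\|^2$ and*

$$\mathbb E\|\hat Tf-Tf\|^2\le Cb^{-1/4}\mathcal E(f).$$

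PROOF. Call $\hat T$ *$\eta$-accurate* if, for all $f,f'$,

$$\hat T1=1,\qquad\mathbb EP(\hat Tf)=Pf, \tag{4.8}$$

$$\mathbb E\|\hat Tf\|^2\le\|Tf\|^2+\eta\,\mathcal E(f), \tag{4.9}$$

$$|\mathbb E\langle\hat Tf-Tf,Tf'\rangle|\le\eta\,\{\mathcal E(f)\mathcal E(f')\}^{1/2}. \tag{4.10}$$

These imply $\mathbb E\|\hat Tf-Tf\|^2\le3\eta\mathcal E(f)$. So it suffices to prove accuracy with $\eta\le Cb^{-1/4}\le1$.

Given (4.8), conditions (4.9) and (4.10) are unaffected by adding constants to $f$ and $f'$. In checking them we take $f,f'$ centered with norm one. Then $\mathcal E(f),\mathcal E(f')\in[1/\Lambda,1]$.

*The case $\ell\le b$.* Relation (4.8) is clear from (2.2). Every pattern $o$ has probability at least $p_0=b^{-2b}$. The number $N_o$ of its occurrences among the first $N$ stretches satisfies $\mathbb E[N_o^{-1};N_o\ge1]\le2/(Np_0)$. Hence

$$\mathbb E\|Sf-Tf\|^2\le2/(Np_0)+2(1-p_0)^{N-1}\le C/b.$$

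Given $S$, the last term of (2.2) has mean $-P(Sf-Tf)$ and variance at most $\|f-Sf\|^2/N$. Thus $\mathbb E\|\hat Tf-Tf\|^2\le C/b$, and $\hat T$ is $Cb^{-1/2}$-accurate.

*The case $\ell>b$.* Suppose that $\hat T_L$ and $\hat T_R$ are $\eta$-accurate for every $e$, with $\eta\le c/2$. We first work conditionally on $e$.

Regard $\hat T_L$ as a bounded operator from $L^2(Y_L)$ into the $L^2$ space of $O_L$ and of its own tree, and likewise $\hat T_R$. By independence, under $P^e$ the map $S$ is their Hilbert space tensor product. Condition (4.9) for $\hat T_L$ says that $\hat T_L^*\hat T_L\le G_L+\eta(1-G_L)$. Inequalities between positive operators can be tensored, so (4.4) gives

$$\mathbb E\|Sf\|_e^2\le D_0+\eta(D_1+D_2)+\eta^2D_3\le\|f\|_e^2. \tag{4.11}$$

This holds for every $f$, as do $S1=1$ and $\mathbb EP^e(Sf)=P^ef$.

Write (2.3) as $\hat Tf=Sf+\tau+\chi$. Here

$$\tau=(P-P^e)(f-Sf)$$

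is the conditional mean of the correction given $S$, and $\chi$ is centered given $S$. Then

$$\mathbb EP(\hat Tf)=Pf-\mathbb EP^e(f-Sf)=Pf,$$

and (4.8) follows. By (4.3), (4.5) and (4.11), $\mathbb E\tau^2\le C\varepsilon_e^2$.

To bound $\chi$, let $f^\circ=\{(1-P_L)\otimes(1-P_R)\}f$. The difference $f-f^\circ$ is a sum of functions which each depend on one half only. The map $S$ preserves this property, and $\Delta_i$ annihilates such functions. So $\Delta_i(f-Sf)=\Delta_i(f^\circ-Sf^\circ)$, and (4.11) yields $\mathbb E\chi^2\le C\|f^\circ\|_e^2/N$.

Lemma 4.1(b) says that $1-P_L\le\Lambda(1-G_L)$, and likewise on $R$. Hence $\|f^\circ\|_e^2\le\Lambda^2D_3$. Combining these bounds with (4.3), (4.5) and (4.11), we get

$$\mathbb E\|\hat Tf\|^2\le\|Tf\|^2+\eta(D_1+D_2)+(\eta^2+C_0/N)D_3+C\varepsilon_e,$$

where $C_0$ depends only on $c$ and $\rho$. Assume that $C_0/N\le c\eta/2$. The coefficient of $D_3$ is then at most $c\eta$, and (4.6) gives

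$$\mathbb E\|\hat Tf\|^2\le\|Tf\|^2+\eta\,\mathcal E(f)+C\varepsilon_e. \tag{4.12}$$

We turn to (4.10). For $\hat T_L$ it says that

$$T_L^*(\mathbb E\hat T_L)=G_L+(1-G_L)^{1/2}\Theta_L(1-G_L)^{1/2}\quad\text{with }\|\Theta_L\|\le\eta,$$

and similarly on $R$. Let primes mark the quantities belonging to $f'$. Tensoring the two identities and using (4.4), we find

$$\begin{aligned}|\mathbb E\langle Sf-u_0,u_0'\rangle_e|&\le\eta(D_1D_1')^{1/2}+\eta(D_2D_2')^{1/2}+\eta^2(D_3D_3')^{1/2}\\&\le\eta(D_1+D_2+cD_3)^{1/2}(D_1'+D_2'+cD_3')^{1/2}.\end{aligned}$$

The terms $\tau$ and $\chi$ do not depend on $o$, so they are orthogonal to the centered function $Tf'$. By (4.3), (4.5) and (4.6),

$$|\mathbb E\langle\hat Tf-Tf,Tf'\rangle|\le\eta\{\mathcal E(f)\mathcal E(f')\}^{1/2}+C(\varepsilon_e+\varepsilon_e'). \tag{4.13}$$

Now average (4.12) and (4.13) over $e$. By Lemma 4.3, the mean of $\varepsilon_e$ is at most $C(w/\ell)^{1/2}+\theta^w\le C\ell^{-1/4}$. Since $\mathcal E(f),\mathcal E(f')\ge1/\Lambda$, the map $\hat T$ is $(\eta+C_1\ell^{-1/4})$-accurate, where $C_1$ does not depend on $\eta$.

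*The induction.* For $\ell\ge b/3$ put

$$\eta_\ell=C_2(2b^{-1/4}-\ell^{-1/4}).$$

This increases with $\ell$ and lies between $C_2b^{-1/4}/2$ and $2C_2b^{-1/4}$. For $\ell>b$ we have $\eta_\ell-\eta_{2\ell/3}\ge C_2\ell^{-1/4}/10$.

Choose $C_2\ge10C_1$ large enough to cover the case $\ell\le b$. Then take $b$ so large that $\eta_\ell\le c/2$ and $C_0/N\le c\eta_\ell/2$ for all $\ell\ge b/3$. The halves of an interval of length $\ell>b$ have lengths in $[b/3,2\ell/3]$. By induction, $\hat T$ is $\eta_\ell$-accurate for all $\ell\ge b/3$. Shorter lengths are covered by the first case. □

*Proof of Theorem 2.1.* Let $n/k$ be large. We show that

$$R_{n,k}\le C(\delta_b+b^{-1/4}). \tag{4.14}$$

By Jensen's inequality it suffices to bound the error of the randomized statistic $\hat m$. Given the random draws, (4.1) shows that the joint law of the stretches has density at most $(1+C\theta^{\log^2n})^n\le2$ with respect to the product of their laws. At the cost of a factor 2, we may therefore assume that the stretches are independent.

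We first replace $m$ by the regression function of the cut model. Let $P^{(i)}$ be the quantized model on $\{1,\dots,k'\}$ in which the first $i$ cuts of Step 3 have been made and their windows erased. Let $m^{(i)}$ be the conditional mean of $h$ given the observations in this model. Lemma 4.2 gives

$$E(m-m^{(0)})^2\le C\delta_b.$$

By (4.1), the true law of the observations retained in $P^{(i)}$ has density at most $(1+C\theta^w)^K\le2$ with respect to their law under $P^{(i)}$.

Apply the first part of (4.5) in the model $P^{(i-1)}$, after centering and scaling $h$. There are at least $k'/(4K)$ choices of $e_i$, so

$$E(m^{(i)}-m^{(i-1)})^2\le CwK/k'\le CK/\sqrt{k'}.$$

By the triangle inequality,

$$E(m^{(K)}-m^{(0)})^2\le CK^3/\sqrt{k'}\le Cn^{-1/10}\le Cb^{-1/4}.$$

It remains to bound $\hat m-m^{(K)}$ for fixed cuts. By the density bound above, we may do this under $P^{(K)}=\bigotimes_iP_i$, where the pieces are independent.

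Write the operator of piece $i$ as $T_i=P_i+A_i$. By Lemma 4.1(b),

$$\|A_i\|\le r:=(1-1/\Lambda)^{1/2}<1.$$

As before, we regard random maps as operators into the $L^2$ space of the observations and of their own randomness. The operator $\zeta_i=\hat E_i-P_i$ has norm at most $N^{-1/2}$. Since

$$\hat A_i^{(t)}-A_i=(1-P_i)(\hat T_i^{(t)}-T_i)-(\hat E_i'-P_i)\hat T_i^{(t)},$$

Lemma 4.4 gives $\|\hat A_i^{(t)}-A_i\|\le\varepsilon:=Cb^{-1/8}$. Put $r_1=(1+r)/2$. For large $b$ we have $\|\hat A_i^{(t)}\|\le r_1$ and $r_1^2+1/N\le r_1$.

Let $h=\sum_Uh_U$ be the Hoeffding decomposition with respect to the pieces. Then $\sum_U\|h_U\|^2\le1$ and $m^{(K)}=\sum_UA_Uh_U$, where a set as subscript of an operator denotes the tensor product over that set. Since $\hat A_i^{(t)}1=0$ and $\hat E_i1=1$, (2.4) becomes

$$\hat m=\sum_U\ \sum_{V\subset U,\ |V|\le b}(\hat A_V\otimes\zeta_{U\setminus V})h_U. \tag{4.15}$$

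Condition on the $b$ trees. The test observations and the $2N$ stretches of piece $i$ are independent of those of the other pieces. In their $L^2$ space, the constants, the variables $\zeta_if$, and the variables $\hat A_i^{(t)}f$ and $A_if$ form three mutually orthogonal families. Thus the terms of (4.15) are orthogonal for distinct pairs $(U,V)$, and $A_Uh_U$ is orthogonal to all of them except the term $(U,U)$.

The factors within a single $\hat A_V$ use different trees. They are therefore independent, and their norms multiply. Let $u=|U|$. The terms with $V\ne U$ contribute to the mean square error at most $\|h_U\|^2$ times

$$\sum_{V\subsetneq U}r_1^{2|V|}N^{-|U\setminus V|}=(r_1^2+1/N)^u-r_1^{2u}\le ur_1^{u-1}/N\le C/N.$$

If $u\le b$, replacing the factors one at a time gives

$$\|\hat A_U-A_U\|\le ur_1^{u-1}\varepsilon\le C\varepsilon.$$

If $u>b$, the term $(U,U)$ is absent, and $\|A_U\|\le r^b$. Summing over $U$, we obtain

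$$\mathbb E\|\hat m-m^{(K)}\|^2\le C(N^{-1}+\varepsilon^2+r^{2b})\le Cb^{-1/4}.$$

This proves (4.14). □

*Proof of Theorem 2.2 and of the converse in Theorem 3.1.* Consistent estimators yield consistent plug-in rules, so it suffices to treat discrimination between two classes.

Let $X_i$ be constant and let the $Y_i$ be independent Bernoulli variables with mean $p$. Then (i)–(iii) hold. Put $k=\min(k_n,n)$ and pass to a subsequence on which $k/n$ is bounded away from zero. For $t\in4n^{-1/2}\mathbb Z$, let $h_t$ be the indicator of $\{y_1+\dots+y_k\le kt\}$.

Let $t\in[1/3,2/3]$ and $p_\pm=t\pm un^{-1/2}$, with $1\le u<2$. By the Berry–Esseen theorem there is $\gamma>0$ such that, for large $n$ and all such $t$ and $u$, the probability of $\{h_t=1\}$ exceeds $1/2+\gamma$ under $p_-$ and is less than $1/2-\gamma$ under $p_+$.

The Hellinger affinity between the two laws of the training sample is bounded away from zero. So, for any rule, the sum of the two excess risks is bounded away from zero.

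Let $r_n(p)\in[0,1]$ be the excess risk under $p$ for the kernel $h_t$ with $t$ nearest to $p$. We have shown that $\int_0^1r_n(p)\,dp$ stays bounded away from zero along the subsequence. By dominated convergence, there is a $p\in(0,1)$ for which $r_n(p)$ does not tend to zero. □

*Proof of Theorem 2.3.* We may assume that the estimators $\tilde m_n$ take values in $[-1,1]$. Choose $n_1<n_2<\cdots$ with $\kappa_j:=k_{n_j}\ge4^j$. Take disjoint sets $\mathcal N_j$, each consisting of $jn_j$ *names of type $j$*, and attach a sign $\omega_\nu$ to each name $\nu$.

We draw these signs independently and uniformly. By dominated convergence, it suffices to find kernels for which the risk at $n_j$, averaged over $\omega$, does not tend to zero.

Let $w_j=1$ for all $j$, or $w_j=j$ for all $j$. Form a stationary sequence by concatenating independent episodes. With probability $1/\kappa_j$, an episode repeats a uniformly chosen name of type $j$ for $w_j$ steps. With the remaining probability, which is at least $2/3$, it is a single blank. The mean length of an episode is less than 2.

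*Dropping* (i) *or* (ii). Outside blank episodes, let $Y_i$ record the current name, its sign and the position in the episode. Let $X_i$ show a current name of type $j$ with probability $1/(2w_j)$, and be blank otherwise. Whatever the state, $X_i$ is blank with probability at least $1/2$. The coin argument of Lemma 4.1 gives $\rho^2\le1/2$, so (iii) holds.

If $w_j=1$, the pairs are independent and (i) holds.

If $w_j=j$, then (ii) holds. Indeed, restricting the output of the operator to names of type greater than $j$ gives an operator of squared norm at most $1/(2j)$, and the remainder has finite rank. Moreover, the hidden chain is irreducible and aperiodic, and its return time to the blank state has an exponential moment. So it is geometrically ergodic, and the process is absolutely regular with a geometric rate (see Bradley (2005), Section 3).

In both cases take $n=n_j$. Let $h(\boldsymbol Y)$ be the sign carried by the first state of type $j$ in $\boldsymbol Y$. Let $u(\boldsymbol X)=\omega_\nu$, where $\nu$ is the first name of type $j$ shown in $\boldsymbol X$. Each is set to zero if there is no such state or name. Averaging also over $\omega$, we see that $E[mu]=E[hu]$ is the probability that the two names exist and agree.

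With probability tending to one, $\boldsymbol Y$ does not start in a state of type $j$, and it contains at least $\kappa_j/4$ complete episodes. An episode of type $j$ shows its name with probability at least $1-e^{-1/2}$. Hence

$$\liminf_jE[mu]\ge(1-e^{-1/4})(1-e^{-1/2})>0.$$

If $\nu$ does not occur in the training sample, then $\omega_\nu$ is a uniform sign given all the data available to $\tilde m_n$. So

$$|E[\tilde m_nu]|\le n_j/|\mathcal N_j|=1/j.$$

Thus $E|\tilde m_n-m|$ does not tend to zero.

*Dropping* (iii). Take $w_j=1$. Let $X_i$ be the current name or blank, and let $Y_i$ be its sign, with $Y_i=1$ at a blank. The pairs are independent and $Y_i$ is binary, so (i) and (ii) hold.

Take $n=n_j$ and $h(\boldsymbol y)=\prod_iy_i$. With probability tending to $e^{-1}$, the vector $\boldsymbol X$ has exactly one entry of type $j$, and this name does not occur in the training sample. On that event $m(\boldsymbol X)$ is a uniform sign given the data. The lower limit of the averaged risk is therefore at least $e^{-1}$. □
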